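# A Short Proof of the Convergence Theorems of Ceng, Al-Mazrooei, Abdou, and Latif for Hybrid and Relaxed Mann Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Al-Mazrooei, Abdou, and Latif proved four strong convergence theorems for hybrid and relaxed Mann iterations in uniformly convex Banach spaces that are 2-uniformly smooth or have a uniformly Gateaux differentiable norm. We obtain all four, under their hypotheses, from one short self-contained argument. The limit is found by minimizing a mean of squared distances to the iterates, with weights supplied by the iteration itself. One inequality, used twice, gives both strong convergence and the variational inequality for the limit. No implicit approximating path is needed, and the Mann parameter need not be constant.

## 1. Introduction

Throughout, $X$ is a real uniformly convex Banach space with a uniformly Gateaux differentiable norm, and $C\subset X$ is nonempty, closed, and convex. The duality mapping $J:X\to X^*$ is determined by

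$$\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2. \tag{1}$$

In such a space $J$ is single valued and norm-to-weak\* uniformly continuous on bounded sets [1]. Every 2-uniformly smooth space has a uniformly Gateaux differentiable norm, and its *2-uniformly smooth constant* is the constant $\kappa$ in the inequality (see [2])

$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2\kappa^2\|y\|^2. \tag{2}$$

Let $\alpha>0$. A mapping $A:C\to X$ is called

(i) *$\alpha$-strongly accretive* if $\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|x-y\|^2$;

(ii) *$\alpha$-inverse strongly accretive* if $\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2$;

(iii) *$\alpha$-strictly pseudocontractive* if $\langle Ax-Ay,J(x-y)\rangle\le\|x-y\|^2-\alpha\|(I-A)x-(I-A)y\|^2$,

in each case for all $x,y\in C$. We write $\mathrm{VI}(C,A)$ for the set of $z\in C$ with $\langle Az,J(y-z)\rangle\ge0$ for all $y\in C$.

The following data are fixed for the whole paper. Let $\Pi$ be a sunny nonexpansive retraction of $X$ onto $C$, where *sunny* means that $\Pi(\Pi x+t(x-\Pi x))=\Pi x$ for $t\ge0$. Given mappings $A_0,A_1,\ldots,B_1,B_2:C\to X$ and positive numbers $\lambda_0,\lambda_1,\ldots,\mu_1,\mu_2$, put

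$$G_i=\Pi(I-\lambda_iA_i),\qquad G=\Pi(I-\mu_1B_1)\Pi(I-\mu_2B_2). \tag{3}$$

The fixed points of $G$ describe the solutions of the general system of variational inequalities studied by Cai and Bu [3]. Given $0<\omega_i\le\omega<1$, the $W$-mappings [4] are defined by

$$U_{n,n+1}=I,\qquad U_{n,k}=\omega_kG_kU_{n,k+1}+(1-\omega_k)I\quad(0\le k\le n),\qquad W_n=U_{n,0}. \tag{4}$$

Let $S_n:C\to C$ be nonexpansive, with $\sum_n\sup_{x\in D}\|S_{n+1}x-S_nx\|<\infty$ for every bounded $D\subset C$. Then $S_n$ converges uniformly on bounded sets to a nonexpansive mapping $S$. We assume that $\mathrm{Fix}(S)=\bigcap_n\mathrm{Fix}(S_n)$ and that

$$F:=\mathrm{Fix}(S)\cap\mathrm{Fix}(G)\cap\bigcap_{i\ge0}\mathrm{VI}(C,A_i)\ne\emptyset. \tag{5}$$

Finally, let $f:C\to C$ be a contraction with coefficient $\rho\in(0,1)$. The problem is to approximate a point $q$ such that

$$q\in F,\qquad\langle q-f(q),J(q-p)\rangle\le0\quad\forall p\in F. \tag{6}$$

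We always assume one of the following two hypotheses.

**(A)** $X$ is 2-uniformly smooth, each $A_i$ is $\widehat\alpha_i$-inverse strongly accretive with $\lambda_i\le\widehat\alpha_i/\kappa^2$, and each $B_j$ is $\widehat\beta_j$-inverse strongly accretive with $\mu_j<\widehat\beta_j/\kappa^2$.

**(B)** All the mappings $I-A_i$ and $I-B_j$ are nonexpansive, and $\lambda_i,\mu_j\le1$.

In 2013, extending a criterion of Ceng and Yao [5], Ceng, Al-Mazrooei, Abdou, and Latif obtained the following result.

**Theorem 1** (see [6, Theorem 24]). *Assume (A). Let $x_0\in C$ and*

$$y_n=\beta_nx_n+\gamma_nW_nx_n+\delta_nS_nGx_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n, \tag{7}$$

*where the parameters lie in $[0,1]$ and $\beta_n+\gamma_n+\delta_n=1$. Suppose that*

(i) *$\sum\alpha_n=\infty$, and $\alpha_n\le1-\rho$ for large $n$;*

(ii) *$\liminf\gamma_n>0$ and $\liminf\delta_n>0$;*

(iii) *the successive differences of $\alpha_n/(1-(1-\alpha_n)\beta_n)$ and of $\delta_n/(1-\beta_n)$ tend to $0$;*

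(iv) *$0<\liminf\beta_n\le\limsup\beta_n<1$.*

*Then $x_{n+1}-x_n\to0$. If $\beta_n$ is constant, then $\{x_n\}$ converges strongly to a solution of (6) if and only if $\alpha_n(f(x_n)-x_n)\to0$.*

Three companion results, Theorems 28, 31, and 33 of [6], are proved there separately. Theorem 31 assumes (A). Theorems 28 and 33 take $\lambda_i,\mu_j$ in certain subintervals of $(0,1]$ and require each operator $A$ among the $A_i,B_j$ to be $\xi$-strictly pseudocontractive and $\alpha$-strongly accretive with $\xi+\alpha\ge1$. This implies (B), because

$$\xi\|(I-A)x-(I-A)y\|^2\le(1-\alpha)\|x-y\|^2\le\xi\|x-y\|^2.$$

The established proof of such theorems has three stages. First, for a suitable nonexpansive $T$, one shows that the implicit path

$$z_t=tf(z_t)+(1-t)Tz_t \tag{8}$$

converges to a point $q$ as $t\to0$. This is the theorem of Reich [7] and its extensions [8, 9]. Second, one compares $x_n$ with $z_t$ to obtain $\limsup\langle f(q)-q,J(x_n-q)\rangle\le0$. Third, one applies a lemma on recursive inequalities. This route is followed by Shioji and Takahashi [10], Xu [9], and Suzuki [11], as well as in [6]. The closest streamlined treatments known to us are those of Chancelier [12] and of Aoyama and Toyoda [13]. Both handle general sequences of mappings when $\alpha_n\to0$, and both take the convergence of the implicit path as an input.

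In this paper we remove the path, and with it the comparison stage. We apply the minimization technique of [7, 8] directly to the iterates, using a mean adapted to the recursion (Lemma 6). All four theorems of [6] then follow from one proposition. Besides the properties of $X$ and $J$ recalled above, we use only norming functionals and limits along ultrafilters.

## 2. Preliminaries

The facts in this section are known, and we prove each of them. Expanding $\|x+y\|^2=\langle x+y,J(x+y)\rangle$ and using $2\langle x,J(x+y)\rangle\le\|x\|^2+\|x+y\|^2$ gives

$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{9}$$

**Lemma 2.** *Given $r,\varepsilon>0$, there is $\eta>0$ such that, whenever $\|u\|,\|v\|\le r$ and $\|u-v\|\ge\varepsilon$,*

(i) *$\|(u+v)/2\|^2\le(\|u\|^2+\|v\|^2)/2-\eta$;*

(ii) *$\langle u-v,Ju\rangle\ge\eta$, provided that $\|v\|\le\|u\|$.*

*Proof.* The quantity $(\|u\|^2+\|v\|^2)/2-\|(u+v)/2\|^2$ is at least $(\|u\|-\|v\|)^2/4$. If it tended to $0$ along admissible pairs, then along a subsequence $\|u\|$, $\|v\|$, and $\|(u+v)/2\|$ would have a common limit, at least $\varepsilon/2$. After normalization this contradicts uniform convexity, so (i) holds. For (ii), (9) and (i) give

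$$\|u\|^2\le\|(u+v)/2\|^2+\langle u-v,Ju\rangle\le\|u\|^2-\eta+\langle u-v,Ju\rangle.\qquad\square$$

The next proof uses the standard characterization of sunny nonexpansive retractions [14] and a composition argument of Bruck and Reich [15].

**Lemma 3.** *The mappings $G_i$ and $G$ are nonexpansive, and $\mathrm{Fix}(G_i)=\mathrm{VI}(C,A_i)$. Under (A), $\mathrm{Fix}(SG)=\mathrm{Fix}(S)\cap\mathrm{Fix}(G)$.*

*Proof.* Under (B), nonexpansiveness follows from $I-\lambda A=(1-\lambda)I+\lambda(I-A)$. Under (A), it follows from (2), which gives, for an $\alpha$-inverse strongly accretive $A$,

$$\|(I-\lambda A)x-(I-\lambda A)y\|^2\le\|x-y\|^2-2\lambda(\alpha-\kappa^2\lambda)\|Ax-Ay\|^2. \tag{10}$$

Since $\Pi$ is sunny and nonexpansive, $\|\Pi x-y\|\le\|\Pi x-y+t(x-\Pi x)\|$ for $x\in X$, $y\in C$, and $t>0$. Apply (9), divide by $t$, and let $t\to0$. This shows that $z=\Pi x$ satisfies

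$$\langle x-z,J(z-y)\rangle\ge0\quad\forall y\in C. \tag{11}$$

If two pairs $(x,z),(x',z')\in X\times C$ satisfy (11), addition yields

$$\langle(z-z')-(x-x'),J(z-z')\rangle\le0. \tag{12}$$

Taking $x=x'$ shows that (11) characterizes $\Pi x$. Taking $x=z-\lambda_iA_iz$ in (11) then gives $\mathrm{Fix}(G_i)=\mathrm{VI}(C,A_i)$.

Under (A), each of the four factors $T$ of $G$ is nonexpansive and satisfies

$$\|Tx-Ty\|=\|x-y\|\ \Longrightarrow\ Tx-Ty=x-y.$$

For $I-\mu_jB_j$ this follows from (10), and for $\Pi$ from (12) and Lemma 2(ii). Hence $G$ has the same property. If $SGz=z$ and $p\in F$, then $\|z-p\|\le\|Gz-Gp\|\le\|z-p\|$. Thus $Gz=z$, and so $Sz=z$. The reverse inclusion is clear. $\square$

**Lemma 4** (see [4]). *The mappings $W_n$ are nonexpansive and fix every point of $F$. They converge uniformly on bounded sets to a mapping $W$ with $\mathrm{Fix}(W)=\bigcap_i\mathrm{Fix}(G_i)$.*

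*Proof.* By (4), each $U_{n,k}$ is nonexpansive and fixes $\bigcap_i\mathrm{Fix}(G_i)$ pointwise. Let $p\in F$, and let $D$ be the intersection of $C$ with a closed ball centered at $p$. For $x\in D$ and $m\ge n\ge k$,

$$\|U_{m,k}x-U_{n,k}x\|\le\omega^{n+1-k}\|U_{m,n+1}x-x\|\le\omega^{n+1-k}\operatorname{diam}D.$$

So $U_k=\lim_nU_{n,k}$ exists uniformly on bounded sets, and $U_k=\omega_kG_kU_{k+1}+(1-\omega_k)I$. Put $W=U_0$.

Suppose that $\|U_kz-p\|=\|z-p\|$. Since $\|G_kU_{k+1}z-p\|\le\|U_{k+1}z-p\|\le\|z-p\|$, strict convexity forces $G_kU_{k+1}z=z$. Consequently $U_kz=z$ and $\|U_{k+1}z-p\|=\|z-p\|$. If $Wz=z$, this reasoning applies to $k=0$ and then to every $k$. Hence $G_kz=G_kU_{k+1}z=z$ for all $k$. $\square$

The last lemma is a special case of Suzuki's lemma [16]. The idea of working backward from an almost longest residual goes back to Ishikawa [17] and to Edelstein and O'Brien [18].

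**Lemma 5.** *Let $R_n$ be nonexpansive self-mappings of a bounded convex set $D$, with $\sup_{x\in D}\|R_{n+1}x-R_nx\|\to0$. Let $x_0\in D$ and $x_{n+1}=b_nx_n+(1-b_n)R_nx_n$, where $0<\varepsilon\le b_n\le1-\varepsilon$. Then $x_{n+1}-x_n\to0$.*

*Proof.* Put $u_n=R_nx_n-x_n$ and $r=\limsup\|u_n\|$. Then $x_{n+1}-x_n=(1-b_n)u_n$, and

$$\|u_{n+1}-b_nu_n\|=\|R_{n+1}x_{n+1}-R_nx_n\|\le(1-b_n)r+o(1).$$

Therefore, uniformly over functionals $\ell$ of norm at most one,

$$b_n\big(r-\ell(u_n)\big)\le r-\ell(u_{n+1})+o(1). \tag{13}$$

Choose $n_k\to\infty$ and such functionals $\ell_k$ with $\ell_k(u_{n_k})\to r$. For each fixed $j$ we have $\limsup_k\ell_k(u_{n_k-j})\le r$, so (13) and induction on $j$ give $\ell_k(u_{n_k-j})\to r$. Thus, for every $m$,

$$\operatorname{diam}D\ge\liminf_k\ell_k(x_{n_k}-x_{n_k-m})=\liminf_k\sum_{j=1}^m(1-b_{n_k-j})\,\ell_k(u_{n_k-j})\ge m\varepsilon r.$$

Hence $r=0$. $\square$

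## 3. Convergence Criteria for the Hybrid Mann Iterations

We begin with the lemma that replaces the three stages described in the introduction.

**Lemma 6.** *Suppose that $F$ is the common fixed point set of a family $\mathcal T$ of nonexpansive self-mappings of $C$. Let $\{x_n\}\subset C$ be bounded, with $x_{n+1}-x_n\to0$ and $x_n-Tx_n\to0$ for each $T\in\mathcal T$. Suppose that $a_n\in[0,1]$, $\sum a_n=\infty$, and*

$$\|x_{n+1}-a_n(f(x_n)-x_n)-p\|\le\|x_n-p\|\quad\forall p\in F,\ n\ge0. \tag{14}$$

*Then (6) has exactly one solution, and $\{x_n\}$ converges strongly to it.*

*Proof.* Since $f$ is a contraction,

$$\langle(I-f)x-(I-f)y,J(x-y)\rangle\ge(1-\rho)\|x-y\|^2. \tag{15}$$

Adding the inequalities (6) for two solutions therefore shows that they coincide.

*Step 1: the mean.* Put $t_n=(1-\rho)a_n$. For a bounded real sequence $\{s_n\}$, define averages by

$$\bar s_0=s_0,\qquad\bar s_{n+1}=(1-t_n)\bar s_n+t_ns_{n+1}.$$

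Fix a free ultrafilter $\mathcal U$ on the nonnegative integers, and set $M(s_n)=\lim_{\mathcal U}\bar s_n$. The functional $M$ is linear and positive, and $M(1)=1$. It vanishes on null sequences, because $\sum t_n=\infty$ and

$$|\bar s_n|\le|\bar s_N|\prod_{k=N}^{n-1}(1-t_k)+\sup_{k>N}|s_k|\qquad(n>N).$$

For $p\in F$, put

$$h_p(x)=\|x-p\|^2-\frac{2}{1-\rho}\langle x-f(x),J(x-p)\rangle.$$

By (9), (14), and $x_{n+1}-x_n\to0$,

$$\begin{aligned}\|x_{n+1}-p\|^2&\le\|x_n-p\|^2-2a_n\langle x_n-f(x_n),J(x_{n+1}-p)\rangle\\&=(1-t_n)\|x_n-p\|^2+t_n\big(h_p(x_{n+1})+o(1)\big).\end{aligned}$$

By induction, $\|x_n-p\|^2\le\bar s_n$ for a sequence $s_n=h_p(x_n)+o(1)$ with $s_0=\|x_0-p\|^2$. Hence

$$\lim_{\mathcal U}\|x_n-p\|^2\le M\big(h_p(x_n)\big)\quad\forall p\in F. \tag{16}$$

*Step 2: the minimizer.* The function $\varphi(z)=M(\|x_n-z\|^2)$ is continuous and coercive on $C$. Lemma 2(i), applied to $x_n-z$ and $x_n-z'$, shows that every minimizing sequence is Cauchy. So $\varphi$ has a unique minimizer $q\in C$. For $T\in\mathcal T$ we have $\|x_n-Tq\|\le\|x_n-q\|+o(1)$, whence $\varphi(Tq)\le\varphi(q)$ and $Tq=q$. Thus $q\in F$.

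Put $v=f(q)-q$. For $0<\tau<1$ we have $q+\tau v\in C$, and (9) gives

$$0\le\varphi(q+\tau v)-\varphi(q)\le-2\tau M\big(\langle v,J(x_n-q-\tau v)\rangle\big).$$

Divide by $\tau$ and let $\tau\to0$. The uniform continuity property of $J$ yields

$$M\big(\langle v,J(x_n-q)\rangle\big)\le0. \tag{17}$$

*Step 3: two uses of (16).* By (15),

$$h_q(x)\le-\|x-q\|^2+\frac{2}{1-\rho}\langle v,J(x-q)\rangle.$$

Thus (16) with $p=q$, together with (17), gives $\lim_{\mathcal U}\|x_n-q\|^2\le-\varphi(q)$. It follows that $x_n\to q$ along $\mathcal U$ and that $\varphi(q)=0$.

Now let $p\in F$ be arbitrary. The function $h_p$ is continuous, and it is bounded on $\{x_n\}$. So for each $\varepsilon>0$ there is $K$ with $|h_p(x_n)-h_p(q)|\le\varepsilon+K\|x_n-q\|^2$ for all $n$. As $\varphi(q)=0$, we get $M(h_p(x_n))=h_p(q)$. Hence (16) reads $\|q-p\|^2\le h_p(q)$, which is the inequality in (6).

Thus $q$ is the unique solution of (6), and so does not depend on $\mathcal U$. Since $x_n\to q$ along every free ultrafilter, $x_n\to q$. $\square$

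Each of the four schemes of [6] is an instance of the recursion in the next proposition.

**Proposition 7.** *Let $x_0\in C$ and*

$$x_{n+1}=a_nf(x_n)+b_nx_n+c_nW_nx_n+d_nS_nGx_n+\sigma_nGx_n, \tag{18}$$

*where the five weights are nonnegative and have sum $1$. Assume (A), or assume (B) and $\liminf\sigma_n>0$. Suppose that*

(C1) *$\sum a_n=\infty$;*

(C2) *$b_n$, $c_n$, and $d_n$ have positive lower limits;*

(C3) *the successive differences of the vectors $(a_n,c_n,d_n,\sigma_n)/(1-b_n)$ tend to $0$.*

*Then (6) has a unique solution $q$, and $x_{n+1}-x_n\to0$. Moreover, $x_n\to q$ if and only if $a_n(f(x_n)-x_n)\to0$.*

*Proof.* After discarding finitely many terms, we may assume that $b_n,c_n,d_n\ge\varepsilon>0$. Fix $p\in F$, and put

$$D=\{x\in C:\|x-p\|\le r\},\qquad r=\max\Big\{\|x_0-p\|,\frac{\|f(p)-p\|}{1-\rho}\Big\}.$$

The mappings $f$, $W_n$, $S_n$, and $G$ leave $D$ invariant. Hence $\{x_n\}\subset D$, and

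$$R_n=\frac{a_nf+c_nW_n+d_nS_nG+\sigma_nG}{1-b_n}$$

is a nonexpansive self-mapping of $D$. Since $W_n$ and $S_nG$ converge uniformly on $D$, (C3) gives $\sup_{x\in D}\|R_{n+1}x-R_nx\|\to0$. By Lemma 5, $x_{n+1}-x_n\to0$.

Rewrite (18) as

$$a_n(f(x_n)-x_n)-(x_{n+1}-x_n)=c_n(x_n-W_nx_n)+d_n(x_n-S_nGx_n)+\sigma_n(x_n-Gx_n). \tag{19}$$

If $x_n\to q\in F$, the right side has norm at most $2\|x_n-q\|$, so $a_n(f(x_n)-x_n)\to0$.

Conversely, suppose that $a_n(f(x_n)-x_n)\to0$, and pair (19) with $J(x_n-p)$. The left side tends to $0$. The three terms on the right are nonnegative, because $W_n$, $S_nG$, and $G$ are nonexpansive and fix $p$. So each of them tends to $0$. Lemma 2(ii), with $u=x_n-p$, gives

$$x_n-W_nx_n\to0,\qquad x_n-S_nGx_n\to0,$$

and also $x_n-Gx_n\to0$ if $\liminf\sigma_n>0$.

Take $\mathcal T=\{W,SG\}$ under (A), and $\mathcal T=\{W,SG,G\}$ otherwise. By uniform convergence on $D$, $x_n-Tx_n\to0$ for each $T\in\mathcal T$. By Lemmas 3 and 4, the common fixed point set of $\mathcal T$ is $F$. Condition (14) holds because $x_{n+1}-a_n(f(x_n)-x_n)$ is a convex combination of $x_n$, $W_nx_n$, $S_nGx_n$, and $Gx_n$. Lemma 6 now shows that (6) has a unique solution $q$ and that $x_n\to q$.

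Finally, problem (6) does not depend on the weights. The choice $a_n=1/(n+2)$, $b_n=c_n=d_n=\sigma_n=(1-a_n)/4$ falls under the case just treated, so (6) always has a unique solution. $\square$

**Theorem 8.** *Let $x_0\in C$ and*

$$\begin{aligned}y_n&=\beta_nx_n+\gamma_nW_nx_n+\delta_nS_nGx_n,\\x_{n+1}&=\alpha_nf(x_n)+\sigma_nGx_n+\theta_ny_n,\end{aligned} \tag{20}$$

*where the parameters lie in $[0,1]$ and $\beta_n+\gamma_n+\delta_n=\alpha_n+\sigma_n+\theta_n=1$. Assume (A), or assume (B) and $\liminf\sigma_n>0$. Suppose that*

(i) *$\sum\alpha_n=\infty$, and $\alpha_n+\sigma_n\le1-\rho$ for large $n$;*

(ii) *$\liminf\gamma_n>0$ and $\liminf\delta_n>0$;*

(iii) *the successive differences of $\alpha_n/(1-\theta_n\beta_n)$, $\sigma_n/(1-\theta_n\beta_n)$, and $\delta_n/(1-\beta_n)$ tend to $0$;*

(iv) *$0<\liminf\beta_n\le\limsup\beta_n<1$.*

*Then (6) has a unique solution $q$, and*

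(I) *$\|x_{n+1}-x_n\|\to0$;*

(II) *$x_n\to q$ if and only if $\alpha_n(f(x_n)-x_n)\to0$.*

*Proof.* Scheme (20) is (18) with $a_n=\alpha_n$ and $(b_n,c_n,d_n)=\theta_n(\beta_n,\gamma_n,\delta_n)$. Conditions (C1) and (C2) hold by (i), (ii), and (iv), since $\theta_n\ge\rho$ for large $n$. Condition (C3) follows from (iii), because the four coordinates have sum $1$ and

$$\frac{d_n}{1-b_n}=\Big(1-\frac{a_n}{1-b_n}-\frac{\sigma_n}{1-b_n}\Big)\frac{\delta_n}{1-\beta_n}.$$

Apply Proposition 7. $\square$

*Remark 9.* Theorem 8 and its proof compare with earlier work as follows.

(i) Under (A) with $\sigma_n\equiv0$, it gives Theorem 1. Under (B), it gives [6, Theorem 28]. In both cases the requirement that $\beta_n$ be constant is removed.

(ii) The proof in [6] imports the convergence of the path (8), Bruck's lemma on convex combinations of mappings, and a lemma for passing from Banach limits to upper limits. None of these is used or reproved here. The lemma on recursive inequalities is reduced to the fact that $M$ vanishes on null sequences.

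(iii) The argument of [13] uses the convergence of the path, a lemma comparing the iterates with the path, and a subsequence lemma of Maingé. It then passes from a constant anchor to a contraction by a separate argument. These four steps are absent here. The theorem of [13] needs no condition like (C3) but assumes $\alpha_n\to0$, so its scope differs from that of Theorem 8.

(iv) Step 2 of Lemma 6 is the technique of [7, 8], and $M$, like a Banach limit, is a generalized limit. What we have not found in earlier work is the choice of $M$ in Step 1 and the double use of (16). The weights of $M$ do not depend on $p$, so the point $q$ can be chosen after the estimate has been made.

## 4. Convergence Criteria for the Relaxed Mann Iterations

For the relaxed schemes, only the weights in (18) change.

**Theorem 10.** *Let $x_0\in C$ and*

$$x_{n+1}=\sigma_nGx_n+(1-\sigma_n)\big[\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_nx_n+\delta_nS_nGx_n\big], \tag{21}$$

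*where the parameters lie in $[0,1]$ and $\alpha_n+\beta_n+\gamma_n+\delta_n=1$. Assume (A), or assume (B) and $\liminf\sigma_n>0$. Suppose that*

(i) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$\beta_n$, $\gamma_n$, and $\delta_n$ have positive lower limits, and $\limsup\sigma_n<1$;*

(iii) *the successive differences of $\beta_n$, $\gamma_n$, $\delta_n$, and $\sigma_n$ tend to $0$.*

*Then $\|x_{n+1}-x_n\|\to0$, and $\{x_n\}$ converges strongly to the unique solution of (6).*

*Proof.* Scheme (21) is (18) with $(a_n,b_n,c_n,d_n)=(1-\sigma_n)(\alpha_n,\beta_n,\gamma_n,\delta_n)$. Conditions (i) and (ii) give (C1) and (C2). The successive differences of all five weights tend to $0$, and $\liminf(1-b_n)>0$, so (C3) holds. Since $a_n\to0$ and $x_n,f(x_n)$ stay in the bounded set $D$ from the proof of Proposition 7, we have $a_n(f(x_n)-x_n)\to0$. Apply that proposition. $\square$

**Corollary 11.** *Let $V:C\to C$. Under (A), suppose that $V$ is $\alpha$-strictly pseudocontractive and $0<l<\alpha/\kappa^2$. Under (B), suppose that $V$ is nonexpansive and $0<l\le1$. Then Theorems 8 and 10 hold with $G=(1-l)I+lV$ and with $\mathrm{Fix}(V)$ in place of $\mathrm{Fix}(G)$ in (5).*

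*Proof.* Take $B_1=I-V$, $\mu_1=l$, $B_2=0$, and $\mu_2=1$. Under (A), $B_1$ is $\alpha$-inverse strongly accretive, and $B_2$ is inverse strongly accretive with every constant. Under (B), $I-B_1=V$ and $I-B_2=I$ are nonexpansive. In both cases $G=(1-l)I+lV$, so $\mathrm{Fix}(G)=\mathrm{Fix}(V)$. $\square$

*Remark 12.* Under (A) with $\sigma_n\equiv0$, Theorem 10 gives [6, Theorem 31]. Under (B), it gives [6, Theorem 33], with the summability of the parameter differences weakened to their convergence to $0$. Again $\beta_n$ need not be constant. Corollary 11 contains Corollaries 25, 29, 32, and 34 of [6].
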